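# On verifying that data with duplicate records is balanced

Claude

*Autonomous unpublished manuscript*

## Abstract

A dataset with duplicates is $1/k$-balanced if each of its entities owns at least a $1/k$ fraction of the records. Heidari, Kushagra and Ilyas used this property to sample entities almost uniformly. They asked whether it can be verified, and how many random records are needed to estimate the balance parameter. We answer both questions with matching upper and lower bounds. Telling a balanced dataset from one that is $\epsilon$-far from balanced takes
$$\Theta\Big(\frac{k}{\epsilon\ln k}+\frac{k}{\epsilon^2\ln^3 k}\Big)$$
records, for every $\epsilon\le 1/4$. When the first term dominates, the answer is $(\kappa^2+o(1))\,k/(\epsilon\ln k)$, where $\kappa=0.6627\ldots$ is the Laplace limit. For estimating the balance parameter we likewise find the optimal order in all parameters, and the leading constant whenever $o(k\ln k)$ records suffice. The upper bounds come from one statistic and the lower bounds from one explicit family of datasets.

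## 1 Introduction

Tables that are merged from several sources often list the same entity many times. A random record then favours the heavily duplicated entities, and statistics computed from such records are biased. Removing every duplicate is expensive, so it is attractive to clean only a sample.

Heidari, Kushagra and Ilyas [1] showed how to do this under several assumptions. The first is *balance*: the fraction $\eta$ of records owned by the rarest entity is at least a known value $1/k$. The same assumption underlies optimal estimators for the number of entities [2]. The conclusion of [1] asks whether such assumptions can be checked, and asks for upper and lower bounds on the number of samples needed to estimate $\eta$. This is the problem we study.

> *Given random records from a dataset with duplicates, decide whether the dataset is balanced, and estimate how balanced it is.*

The appendix of [1] proposes a lower estimate of $\eta$, with no sample bound. It rests on the inequality $\eta\ge \frac1{|E|}-(1-\frac1{|E|})\sigma\sqrt{2|E|}$, where $E$ is the set of entities and $\sigma$ is the standard deviation of their probabilities. This can be uninformative even when all its terms are known. If half of $|E|\ge8$ entities have one record and the others have two, the right side is negative. Moreover, every method needs either some tolerance or some prior bound.

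**Observation 1 (Exact verification is impossible).** *Let one dataset consist of $n$ copies of an entity, and another of $n-1$ copies and one stray record. They have $\eta=1$ and $\eta=1/n$. Samples of size $m$ from them are within total variation distance $m/n$, so telling them apart with probability $2/3$ needs $m\ge n/3$.*

A general approach to such questions is to learn the multiset of probabilities. This takes $O(k/(\epsilon^2\ln k))$ samples when there are $O(k)$ entities and $\epsilon$ is not too small [3, 4]. The order $k/\ln k$ at constant $\epsilon$ is also familiar from counting entities [2, 3] and from testing whether all probabilities are multiples of $1/k$ [5]. For testing whether there are at most $k$ entities, Ferreira Pinto and Harms [6] improved on learning. They use $O(k\ln(1/\epsilon)/(\epsilon\ln k))$ samples, against a lower bound of $\Omega(k/(\epsilon\ln k))$; see Wang [7] for an optimal tester. Those testers do not test balance, because a dataset with few entities can be far from balanced.

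The closest work to ours is by Carpentier, Delattre, Roquain and Verzelen [8]. They estimate the smallest mean of $k$ unit-variance Gaussians when an $\alpha\le1/2$ fraction of the means attain it. The optimal error has order $\ln^2(1/\alpha)/\ln^{3/2}k$. The second term in each of our bounds is the counterpart of that rate. In their model every coordinate is observed. In ours the number of entities is unknown and most entities may never be sampled. That situation produces the first term, for which we find the exact constant.

We present three results: (1) in Section 3, the sample complexity of testing balance; (2) in Section 4, the sample complexity of estimating $\eta$; and (3) in Section 5, the datasets behind both lower bounds. Table 1 gives an overview, and the proofs are in the appendix.

| Method | Goal | Assumptions | Sample complexity | References |
|---|---|---|---|---|
| Variance inequality | Lower estimate of $\eta$ | Balance | Not known | [1] |
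| Empirical minimum | Estimate $\eta$ | Balance | $O(kL/\gamma^2)$ | Folklore |
| Histogram learning | Test balance | $O(k)$ entities, moderate $\epsilon$ | $O\big(\frac{k}{\epsilon^2L}\big)$ | [3, 4] |
| Alg. 1 (optimal) | Test balance | None | $\Theta\big(\frac{k}{\epsilon L}+\frac{k}{\epsilon^2L^3}\big)$ | Thm. 3 |
| Alg. 2 (optimal) | Estimate $\eta$ | Balance | $\Theta\big(\frac{k\ln^2(1/\alpha)}{\gamma L}+\frac{k\ln^4(1/\alpha)}{\gamma^2L^3}\big)$ | Thm. 5 |

*Table 1: Here $L=\ln k$, $\gamma$ is the relative error, and $\alpha$ is the fraction of records that the estimate may overlook.*

## 2 Preliminaries and solution overview

A dataset $X$ is a finite multiset of records. Its set of entities is $E$, and $p(e)$ is the fraction of records that belong to $e$. Let $\eta(X)=\min_{e\in E}p(e)$. A dataset or distribution is *$1/k$-balanced* if all its nonzero probabilities are at least $1/k$. The number $k$ need not be an integer. An entity is *light* if $p(e)<1/k$. We write $L=\ln k$ and $x_+=\max(x,0)$, and all limits are as $k\to\infty$.

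An algorithm receives independent uniform records and sees their entities. As in [1], sample bounds must hold whatever the size of $X$.

**Definition 1 (Testing balance).** $X$ is *$\epsilon$-far* if $d_{TV}(p,q)\ge\epsilon$ for every $1/k$-balanced distribution $q$. Let $m_{\rm test}(k,\epsilon)$ be the least sample size with which some algorithm accepts every $1/k$-balanced dataset and rejects every $\epsilon$-far dataset, each with probability at least $2/3$.

**Definition 2 (Estimating balance).** Let $\eta_\alpha(X)$ be the least $u$ such that the entities with $p(e)\le u$ own at least an $\alpha$ fraction of the records. Let $m_{\rm est}(k,\gamma,\alpha)$ be the least sample size with which some algorithm, on every $1/k$-balanced $X$, outputs with probability at least $2/3$ a number $\hat\eta$ satisfying
$$\frac{\eta(X)}{1+\gamma}\le\hat\eta\le\eta_\alpha(X).$$

Thus $\hat\eta$ is a valid lower bound for all but an $\alpha$ fraction of the records. For $\alpha\le1/k$ we have $\eta_\alpha=\eta$, and the task is to estimate $\eta$ itself within a factor $1+\gamma$.

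**Upper bounds.** For a parameter $b$, consider
$$\sum_{e\in E}p(e)\cos^2\!\big(b\sqrt{kp(e)-1}\big).$$
This is at most $1$ on a balanced dataset. At a light entity the cosine becomes a hyperbolic cosine. So a fraction $\alpha$ of records on entities of probability $(1-g)/k$ contributes $\alpha\cosh^2(b\sqrt g)$. All terms are nonnegative, so heavy entities cannot cancel this contribution. We show that about $k\,(b^2/L+O(b^4/L^3))$ records suffice to notice when the light entities contribute more than $1$.

**Lower bounds.** We put the probabilities of a balanced dataset at the maxima of the same squared cosine. We put those of an unbalanced dataset at its zeros and at $(1-g)/k$. With suitable weights, a fraction $1/\cosh^2(b\sqrt g)$ of the records can sit at $(1-g)/k$ unnoticed.

Several ideas here are borrowed. Functions that are bounded on the allowed range and grow outside it are used, in Chebyshev form, in [2, 6, 8]. Estimating a minimum by inverting such tests is from [8]. Comparing two Poisson mixtures is the lower-bound framework of [2]. The extremal role of the cosine among bounded functions of exponential type, and interpolation at its extrema, are classical [9].

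## 3 Testing for balanced datasets

**Theorem 3.** *For all sufficiently large $k$ and all $0<\epsilon\le1/4$,*
$$m_{\rm test}(k,\epsilon)=\Theta\Big(\frac{k}{\epsilon L}+\frac{k}{\epsilon^2L^3}\Big),$$
*with universal constants. If moreover $\epsilon L^2\to\infty$, then*
$$m_{\rm test}(k,\epsilon)=(\kappa^2+o(1))\frac{k}{\epsilon L},\qquad\text{where }\ \kappa=\max_{t>0}\frac{t}{\cosh t}=0.6627\ldots$$

In particular, $o(k)$ records suffice exactly when $\epsilon\ln k\to\infty$.

Our algorithms draw a Poisson number $\mathrm{Poi}(m)$ of records. The count $N_e$ of each entity is then an independent $\mathrm{Poi}(mp(e))$ variable. A fixed sample of size $m+m^{2/3}$ can simulate this with probability $1-o(1)$.

> **Algorithm 1: Testing balance**
>
> **Input:** parameters $k,b,\delta,m$ and the counts $N_e$ of $\mathrm{Poi}(m)$ records.
>
> Set $\lambda=m/k$, $B=b/\sqrt\lambda$, $s=1/(\lambda L^2)$, and
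> $$f(z)=ze^{-sz}\cos^2\!\big(B\sqrt{z-\lambda}\big),\qquad G(\ell)=\frac{d^\ell}{dz^\ell}\big(e^zf(z)\big)\Big|_{z=0}.$$
> 1. Reject if more than $k$ distinct entities were seen.
> 2. Reject if some seen entity has $\sqrt{N_e}<\sqrt\lambda-2\sqrt L$.
> 3. Reject if $Z=\frac1m\sum_eG(N_e)$ exceeds $1+\delta/2$. Otherwise accept.

The cosine is even, so $f$ is entire. Also $G(0)=0$, so $Z$ involves only the seen entities. To state the guarantee, let
$$\Psi=\min_{A\subseteq E:\ p(A)\le L/m}\ \ \sum_{e\text{ light},\ e\notin A}p(e)\cosh^2\!\big(b\sqrt{1-kp(e)}\big).$$

**Theorem 4.** *Fix $\delta\in(0,1]$ and let $C_\delta=(100/\delta)^4$. Let $k$ be sufficiently large in terms of $\delta$, let $b\ge1/2$, and let*
$$m\ge k\Big((1+\delta)\frac{b^2}{L}+C_\delta\frac{b^4}{L^3}\Big).\tag{1}$$
*Then Alg. 1 accepts every $1/k$-balanced dataset and rejects every dataset with $\Psi\ge1+\delta$, in each case with error probability at most $k^{-\delta/4}$.*

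## 4 Estimating the balance parameter

For $1/k\le\alpha\le1/2$, define $t_\alpha>0$ by $\cosh^2t_\alpha=1/\alpha$. Then $t_\alpha\ge0.88$ and $\frac12\ln\frac1\alpha\le t_\alpha\le\frac12\ln\frac4\alpha$.

**Theorem 5.** *For all sufficiently large $k$, all $0<\gamma\le1$ and all $1/k\le\alpha\le1/2$,*
$$m_{\rm est}(k,\gamma,\alpha)=\Theta\Big(\frac{k\,t_\alpha^2}{\gamma L}+\frac{k\,t_\alpha^4}{\gamma^2L^3}\Big),$$
*with universal constants. If moreover $t_\alpha^2/\gamma=o(L^2)$, then*
$$m_{\rm est}(k,\gamma,\alpha)=(1+o(1))\frac{k\,t_\alpha^2}{\gamma L}.$$

At $\alpha=1/k$, the theorem says that estimating $\eta$ itself takes $\Theta(k\ln k/\gamma^2)$ records. No refinement of the estimator in [1] can use fewer. Overlooking a fixed fraction of the records saves a factor of order $\ln^2k$ at constant $\gamma$, and of order $\ln^4k$ when $\gamma\le1/\ln^2k$.

The estimator has two stages. A pilot sample narrows the search to $O(L^3)$ candidates, and Alg. 1 chooses among them.

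> **Algorithm 2: Estimating balance**
>
> **Input:** parameters $k,\gamma,\alpha$ and $\delta\in(0,1]$. Set
> $$g=\frac{\gamma(1-1/L)}{1+\gamma},\qquad b=\frac{(1+2\delta)t_\alpha}{\sqrt g},\qquad m=\frac{k}{1+\gamma}\Big((1+2\delta)\frac{b^2}{L}+2C_\delta\frac{b^4}{L^3}\Big).$$
> *First stage.* Draw $\mathrm{Poi}(\delta m)$ records. Let $\hat p$ be the smallest positive count divided by $\delta m$ (zero if the sample is empty). Set
> $$\rho=2\sqrt{L/(\delta m)},\qquad u_0=\max\big\{1/k,\ (\sqrt{\hat p}-\rho)_+^2\big\},\qquad \bar u=(\sqrt{u_0}+2\rho)^2.$$
> If $\bar u\le(1+\gamma)u_0$, return $u_0$.
>
> *Second stage.* Draw one fresh sample of $\mathrm{Poi}(m)$ records. Let $u_i=u_0(1+\gamma/L)^i$ and $k_i=1/((1+\gamma)u_i)$. Return $u_i$ for the first $i\ge0$ such that either $u_i\ge\bar u$, or Alg. 1 with parameters $k_i,b,\delta,m$ rejects this sample.

## 5 Datasets that hide their imbalance

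The lower bounds in Thms. 3 and 5 both follow from the next result.

**Theorem 6.** *Let $g\in(0,9/10]$ and $t\in[1/2,L/3]$ depend arbitrarily on $k$, and put $b=t/\sqrt g$. Suppose that either*

*(i) $m\le10^{-4}k\,(b^2/L+b^4/L^3)$, or*

*(ii) $b=o(L)$ and $m\le(1-\delta)kb^2/L$ for a fixed $\delta\in(0,1)$.*

*Then there are random datasets $X_0,X_1$ with the following properties.*

1. *With probability $1-o(1)$, $X_0$ is $1/k$-balanced.*
2. *With probability $1-o(1)$, the rarest entities of $X_1$ have probability $(1-g+o(g))/k$, and together they own at least a $(1-o(1))/\cosh^2t$ fraction of the records.*
3. *The laws of $m$ random records from $X_0$ and from $X_1$ are at total variation distance $o(1)$.*

## 6 Conclusion and Open Problems

We determined how many records are needed to test the balance assumption of [1] and to estimate its parameter. Three questions remain. We do not know the leading constants when the second terms of Thms. 3 and 5 matter. Our hard datasets are large, and for a prescribed number of records the integrality of the frequencies may help an algorithm. Finally, we have not addressed the verification of the isotropic and Gaussian conditions of [1].

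## 7 Broader Impact

Balance also appears in privacy: a table of $n$ rows is $1/k$-balanced on its quasi-identifiers exactly when each value that occurs is shared by at least $n/k$ rows. Our tests tolerate a small fraction of exceptional rows, as Observation 1 shows they must. Passing one is therefore no guarantee for any individual. This work is theoretical and reports no experiments.

---

# Appendix

## A Testing for balanced datasets

**Proof of Theorem 4.** Put $\omega=\delta/100$ and $z_e=mp(e)$. Condition (1) gives
$$B^2\le\frac{L}{1+\delta},\qquad B\lambda^{1/4}\le\omega L^{3/4},\qquad s\le\frac4L\le\omega.\tag{2}$$
Call $e$ *faint* if $\sqrt{z_e}<\sqrt\lambda-5\sqrt L$. Faint entities are light. Let $Z'$ be the part of $Z$ that comes from entities that are not faint.

*The variance of $Z'$.* Let $z=z_e$ for an entity that is not faint, so that $(\lambda-z)_+\le10\sqrt{\lambda L}$. The function $f$ has exponential type. By Lemma 10,
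$$\mathbb E\,G(N_e)^2=\mathbb E|f(w)|^2,\qquad w=z+\sqrt z\,\zeta,$$
where $\zeta$ is a standard complex Gaussian. Write $r=|\zeta|$, so that $r^2$ is exponential with mean $1$. Two factors of $|f(w)|^2$ are easy to bound:
$$|w|^2\le z(1+z)(1+r^2),\qquad |e^{-sw}|^2\le e^{-2sz+2s\sqrt z\,r}\le e^{-sz+sr^2}.$$

For the cosine, let $\psi(u)=|\mathrm{Im}\sqrt u|$. Then $\psi(u)^2=(|u|-\mathrm{Re}\,u)/2$, so $\psi$ is subadditive and $\psi(u)\le|u|^{1/2}$. With $y=(z-\lambda)_+$ we have
$$w-\lambda=-(\lambda-z)_++(\sqrt z-\sqrt y)\,\zeta+(y+\sqrt y\,\zeta),\qquad 0\le\sqrt z-\sqrt y\le\sqrt\lambda.$$
The last summand satisfies
$$|y+\sqrt y\,\zeta|\le\tfrac12\big(y+|\sqrt y+\zeta|^2\big)=\mathrm{Re}(y+\sqrt y\,\zeta)+r^2/2.$$
Therefore
$$\psi(w-\lambda)\le\sqrt{(\lambda-z)_+}+\lambda^{1/4}r^{1/2}+r/2.$$
We multiply by $4B$ and bound the three terms using (2) and the AM–GM inequality:
$$4B\sqrt{(\lambda-z)_+}\le13\omega L,\qquad 4B\lambda^{1/4}r^{1/2}\le\omega(3L+r^2),\qquad 2Br\le\frac{B^2}{1-3\omega}+(1-3\omega)r^2.$$
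Now $|\cos(B\sqrt{w-\lambda})|^4\le e^{4B\psi(w-\lambda)}$ and $(1+z)e^{-sz}\le1/s$. Also
$$16\omega+\frac1{(1+\delta)(1-3\omega)}\le0.16\,\delta+\frac1{1+0.94\,\delta}\le1-0.3\,\delta.$$
Combining these bounds gives
$$\mathbb E\,G(N_e)^2\le\frac zs\,k^{1-0.3\delta}\ \mathbb E\big[(1+r^2)e^{(1-\omega)r^2}\big]\le\frac{2z}{s\omega^2}\,k^{1-0.3\delta}.$$
The counts are independent, $\sum_ez_e=m$, and $sm=k/L^2$. So for every dataset,
$$\mathrm{Var}\,Z'\le2\omega^{-2}L^2k^{-0.3\delta}.\tag{3}$$

*Balanced datasets.* Step 1 never rejects. By Lemma 9, Step 2 rejects with probability at most $k\cdot2k^{-4}$. No entity is faint, so $Z=Z'$, and
$$\mathbb EZ=\sum_ep(e)\,e^{-sz_e}\cos^2\!\big(b\sqrt{kp(e)-1}\big)\le1.$$
By (3) and Chebyshev's inequality, Step 3 rejects with probability $O_\delta(L^2k^{-0.3\delta})$.

*Datasets with $\Psi\ge1+\delta$.* We first show that a faint entity, once seen, triggers Step 2. If faint entities exist, then $\lambda>25L$, and so $h=(\sqrt\lambda-2\sqrt L)^2\ge\lambda/3$. A faint $e$ has $\sqrt{h-1}\ge\sqrt{z_e}+2\sqrt L$. By Lemma 9,
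$$\Pr[N_e\ge h]\le\frac{\mathbb E[N_e\mathbf 1\{N_e\ge h\}]}{h}=\frac{z_e}{h}\Pr[N_e\ge h-1]\le\frac{2z_e}{h}\,k^{-4}.$$
These probabilities sum to at most $6k^{-3}$. Outside an event of that probability, the algorithm rejects whenever it sees a faint entity.

If the faint entities have total probability more than $L/m$, one of them is seen with probability at least $1-1/k$. Otherwise they form an admissible set $A$ in the definition of $\Psi$. Every term of $\mathbb EZ'$ is nonnegative, and $sz_e\le L^{-2}$ for light $e$. Hence $\mathbb EZ'\ge e^{-1/L^2}(1+\delta)$. By (3), $Z'>1+\delta/2$ except with probability $O_\delta(L^2k^{-0.3\delta})$. Then either a faint entity is seen, or $Z=Z'$ and Step 3 rejects.

In all cases the error probability is at most $k^{-\delta/4}$ for large $k$. ∎

Next we relate the light entities to the distance from balance.

**Lemma 7.** *Let $k\ge1$, let $d$ be the total variation distance from $p$ to the $1/k$-balanced distributions, and let $D=\sum_ep(e)(1-kp(e))_+$.*

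*(a) $d\le D+1/k$.*

*(b) If at most $k$ entities have $p(e)\ge1/(2k)$, then $d\le2D$.*

*(c) If the entities of probability $(1-g)/k$, where $0<g<1$, have total probability $\alpha$, then $d\ge g\alpha$.*

**Proof.** (a) We may assume that the light entities have total probability $w>0$. Let $j=\lfloor kw\rfloor$, which is less than their number. Let $S_i$ be the total probability of the $i$ heaviest light entities. Raise the $j$ heaviest to $1/k$, delete the other light entities, and give the surplus $w-j/k$ to any remaining entity. The result is balanced and lies at distance $w-S_j$ from $p$.

Over the light entities, the numbers $kp(e)$ lie in $[0,1]$ and sum to less than $j+1$. Hence
$$w-D=\sum_{e\text{ light}}p(e)\cdot kp(e)\le S_{j+1}\le S_j+1/k.$$

(b) Let $T=\{e:p(e)\ge1/(2k)\}$. If $T$ is empty, then $2D\ge1$ and we are done. Otherwise note that both $p(E\setminus T)$ and $\sum_{e\in T}(1/k-p(e))_+$ are at most $2D$. Put $u(e)=\max\{p(e),1/k\}$ on $T$.

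If $\sum_Tu(e)\le1$, choose a distribution $q\ge u$ on $T$. It lies at distance $p(E\setminus T)$ from $p$. Otherwise, since $|T|\le k$, we can choose a distribution $q$ on $T$ with $1/k\le q\le u$. It lies at distance $\sum_e(q(e)-p(e))_+\le2D$.

(c) Let $q$ be balanced and vanish on a fraction $x$ of these entities. Then
$$\sum_e(p(e)-q(e))_+\ge x\alpha,\qquad\sum_e(q(e)-p(e))_+\ge(1-x)\,\alpha\,\frac g{1-g}.$$
Both left sides equal $d_{TV}(p,q)$. Average the two inequalities with weights $g$ and $1-g$. ∎

**Proof of the upper bounds in Theorem 3.** Since $\cosh x\ge x/\kappa$ for $x\ge0$,
$$\Psi\ge\frac{b^2}{\kappa^2}\Big(D-\frac Lm\Big).\tag{4}$$
We run Alg. 1 with $b^2=\Theta(1/\epsilon)$ and with equality in (1). Then $m$ has the claimed order and $L/m=o(\epsilon)$. Balanced datasets are accepted by Thm. 4, so let $X$ be $\epsilon$-far.

For the first claim, take $\delta=1$ and $b^2=8\kappa^2/\epsilon$. If $D\ge\epsilon/2$, then (4) gives $\Psi\ge2$ and Thm. 4 applies. If $D<\epsilon/2$, then Lemma 7(a) gives $\epsilon<2/k$, so $m\ge k^3/L^3$. By Lemma 7(b), more than $k$ entities have probability at least $1/(2k)$. There are at most $2k$ of them, so all are seen with probability $1-o(1)$, and Step 1 rejects.

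For the second claim, fix $\delta\in(0,1]$ and take $b^2=(1+2\delta)\kappa^2/\epsilon$. Lemma 7(a) gives $D\ge(1-o(1))\epsilon$, so $\Psi\ge1+\delta$ for large $k$. Since $b^2=o(L^2)$, the second term in (1) is negligible, and
$$m=(1+o(1))(1+\delta)(1+2\delta)\,\frac{\kappa^2k}{\epsilon L}.$$
As $\delta$ is arbitrary, the claim follows. ∎

## B Estimating the balance parameter

The function $\ln\cosh$ is convex and vanishes at $0$. Since $\alpha\le1/2$, for $0\le x\le 2$ and $0\le x'\le1$ this gives
$$\cosh^2((1+x)t_\alpha)\ge2^{x}/\alpha,\qquad\cosh^2((1-x')t_\alpha)\le2^{-x'}/\alpha.\tag{5}$$

**Proof of the upper bounds in Theorem 5.** Fix $\delta\in(0,1]$. Alg. 2 draws $\mathrm{Poi}((1+\delta)m)$ records at most, where
$$m=(1+o(1))(1+2\delta)^3\,\frac{k\,t_\alpha^2}{\gamma L}+O_\delta\Big(\frac{k\,t_\alpha^4}{\gamma^2L^3}\Big).$$
We show that it succeeds with probability $1-o(1)$. Taking $\delta=1$ then gives the first claim, and taking $\delta$ arbitrarily small gives the second.

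We have $m\ge C_\delta k\,t_\alpha^4/(\gamma^2L^3)$. The function $\alpha\ln^4(1/\alpha)$ is unimodal, so for large $k$ its minimum on $[1/k,1/2]$ is $L^4/k$. Together these facts give
$$m\alpha\ge C_\delta L/16,\qquad\rho\sqrt k\le\gamma L^2/10.\tag{6}$$

*First stage.* There are at most $k$ entities. By Lemma 9, with probability $1-o(1)$ all of them satisfy $|\sqrt{N_e/(\delta m)}-\sqrt{p(e)}|\le\rho$. By (6), with probability $1-o(1)$ some entity with $p(e)\le\eta_\alpha$ is seen. On these events,
$$\sqrt\eta-\rho\le\sqrt{\hat p}\le\sqrt{\eta_\alpha}+\rho.$$
Hence $u_0\le\eta_\alpha$ and $\eta\le\bar u$. An answer returned in the first stage is therefore correct.

*Second stage.* By (6),
$$\frac{\bar u}{u_0}\le\Big(1+\frac{\gamma L^2}{5\sqrt{ku_0}}\Big)^2.$$
So this stage is reached only if $u_0<L^4/k$, and then $\bar u\le2L^4/k$. Since $ku_0\ge1$, the same inequality shows that only $O(L^3)$ indices have $u_i<\bar u$. For each of them,
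$$\frac{k}{4L^4}\le k_i\le\frac{k}{1+\gamma}.$$
Thus $\ln k_i=(1-o(1))L$, and (1) holds with $k_i$ in place of $k$. Condition on the first stage. By a union bound, with probability $1-o(1)$ none of these tests errs in the sense of Thm. 4.

If test $i$ rejects, then $\eta<1/k_i=(1+\gamma)u_i$. If $u_i\ge\bar u$, then $\eta\le u_i$. So the output is at least $\eta/(1+\gamma)$.

Suppose now that $\eta_\alpha\le u_{i+1}$. Then the entities with $1-k_ip(e)\ge g$ have total probability at least $\alpha$. By (5) and (6), test $i$ has
$$\Psi\ge(\alpha-L/m)\cosh^2((1+2\delta)t_\alpha)\ge(1-\delta/100)\,4^\delta\ge1+\delta,$$
so it rejects. The output is either $u_0$, or $u_{i+1}$ for a test $i$ that accepted. In both cases it is at most $\eta_\alpha$. ∎

## C Datasets that hide their imbalance

### C.1 Two close Poisson mixtures

Assume the hypotheses of Thm. 6. We choose parameters $B,Y,s$ afresh, in three cases.

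| Case | Hypothesis | $B$ | $Y$ | $s$ |
|---|---|---|---|---|
| 1 | (ii) | $\sqrt{(1+\delta)L}$ | $B/2$ | $1/L$ |
| 2 | (i), $b\le8L$ | $\sqrt{32L}$ | $B/2$ | $1/L$ |
| 3 | (i), $b>8L$ | $16L^{3/2}/b$ | $b/(4\sqrt L)$ | $64L^2/b^2$ |

In every case put
$$\lambda=b^2/B^2,\qquad a=t/B=\sqrt{g\lambda},\qquad z_*=(1-g)\lambda,\qquad M=k\lambda.$$
Substitution gives the following facts for large $k$.

- In all cases, $m\le(1-c)M$ for a fixed $c>0$. Also $B^2/s\le32L^2$, $\lambda\ge1/(128L)$ and $g^2\lambda=\Omega(L^{-3})$.
- In Cases 1 and 2, $a<\sqrt\lambda\le Y/2$, $s\lambda\le2$ and $a^2\ge1/(128L)$. In Case 1, $\lambda=o(L)$.
- In Case 3, $2a\le Y\le\sqrt\lambda/2$, $s=4Y^2/\lambda$ and $BY=sY^2=B^2/s=4L$.

Consider the meromorphic function
$$R(v)=\frac{2B\,e^{-sv^2}}{\sin(2Bv)\,(1+v^2/a^2)\,(1+v^2/\lambda)}.$$
Its poles in the strip $|\mathrm{Im}\,v|<Y$ are simple. They are listed below.

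| Pole $v$ | $\lambda+v^2$ | Residue |
|---|---|---|
| $v_j=\pi j/(2B)$, $j\in\mathbb Z$ | $\lambda+v_j^2$ | $\dfrac{(-1)^je^{-sv_j^2}}{(1+v_j^2/a^2)(1+v_j^2/\lambda)}$ |
| $\pm ia$ | $z_*$ | $-\dfrac{t\,e^{sa^2}}{(1-g)\sinh2t}$ |
| $\pm i\sqrt\lambda$ (Cases 1 and 2 only) | $0$ | $\dfrac{g\,b\,e^{s\lambda}}{(1-g)\sinh2b}$ |

For each pole $v$, place its residue as a point mass at $\lambda+v^2$. Write the resulting signed measure as $\sigma_0-\sigma_1$, its positive part minus its negative part. Then $\sigma_0$ is supported on $\{0\}\cup[\lambda,\infty)$, and $\sigma_1$ on $\{z_*\}\cup[\lambda,\infty)$. In Cases 1 and 2, the atoms at $0$ and $z_*$ have mass $O(1)$.

The residue at $v_0$ is $1$, and
$$\sum_{j\text{ even}}\frac1{1+v_j^2/a^2}=\sum_{j\in\mathbb Z}\frac{t^2}{t^2+\pi^2j^2}=t\coth t.$$
Writing $\|\cdot\|$ for total mass, we obtain
$$1\le\|\sigma_0\|=O(L),\qquad\lambda\le\int z\,d\sigma_0\le\lambda\,t\coth t,\qquad z_*\,\sigma_1(\{z_*\})\ge\frac{\lambda\,t\coth t}{\cosh^2t}.\tag{7}$$

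In Case 1 we add a small common background. Let $J=\lceil L^4\rceil$, and let $\beta$ put mass $J^{-3}$ on each of $\lambda,\lambda+1,\dots,\lambda+J$. Then $\|\beta\|=o(1)$ and $\int z\,d\beta=O(1/J)=o(\lambda)$. In Cases 2 and 3 let $\beta=0$.

For $\nu\in\{0,1\}$, let $\mu_\nu$ be $\sigma_\nu+\beta$ normalized to total mass one. Let $P_\ell(z)=e^{-z}z^\ell/\ell!$. We use the squared Hellinger distance $H^2(Q,Q')=\sum_\ell(\sqrt{Q(\ell)}-\sqrt{Q'(\ell)})^2$.

**Lemma 8.** *We have $\|\sigma_1\|=\|\sigma_0\|+o(1)$. The Poisson mixtures $\ell\mapsto\int P_\ell\,d\mu_0$ and $\ell\mapsto\int P_\ell\,d\mu_1$ satisfy $H^2=o(1/(kL))$.*

**Proof.** Let $\Delta=\sum_{\ell\ge0}\big|\int P_\ell\,d(\sigma_0-\sigma_1)\big|$. The $\ell$-th integral is the sum of the residues of $R(v)P_\ell(\lambda+v^2)$ in the strip.

Apply the residue theorem to rectangles with horizontal sides on $\mathrm{Im}\,v=\pm Y$ and vertical sides midway between consecutive $v_j$. On the vertical sides $|\sin(2Bv)|\ge1$, so their contribution tends to zero as the rectangles widen. On the horizontal lines $|\sin(2Bv)|\ge\sinh(2BY)$. There we also have
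$$|1+v^2/u^2|\ge|1-Y^2/u^2|\ge3/4\qquad\text{for }u\in\{a,\sqrt\lambda\}.$$
Finally, $\sum_\ell|P_\ell(z)|=e^{|z|-\mathrm{Re}\,z}$. Hence
$$\Delta\le\frac{2B\,e^{sY^2}}{\sinh(2BY)}\int_{-\infty}^\infty e^{-sx^2+|z|-\mathrm{Re}\,z}\,dx,\qquad z=\lambda+(x+iY)^2.$$

In Cases 1 and 2, the triangle inequality gives $|z|-\mathrm{Re}\,z\le2Y^2=B^2/2$. Since $2BY=B^2$ and $sY^2\le8$, we get $\Delta=O(Le^{-B^2/2})$.

In Case 3, $\mathrm{Re}\,z\ge3\lambda/4$, so
$$|z|-\mathrm{Re}\,z\le\frac{(\mathrm{Im}\,z)^2}{2\,\mathrm{Re}\,z}\le\frac{8x^2Y^2}{3\lambda}=\frac23sx^2.$$
This gives $\Delta=O(\sqrt L\,k^{-4})$.

The first claim follows, because $\big|\|\sigma_0\|-\|\sigma_1\|\big|\le\Delta$.

For the second claim, let $Q_\nu(\ell)=\int P_\ell\,d(\sigma_\nu+\beta)$. The vector $\sqrt{Q_0}$ has Euclidean norm at least $1$. Normalizing $\sqrt{Q_0}$ and $\sqrt{Q_1}$ therefore at most doubles their distance, so it suffices to bound $H^2(Q_0,Q_1)$. In Cases 2 and 3 we have $H^2(Q_0,Q_1)\le\Delta=O(k^{-3})$.

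In Case 1, for $\ell\le J$ the background gives
$$Q_0(\ell)\ge J^{-3}P_\ell(\lambda+\ell)\ge J^{-3}e^{-\lambda}P_\ell(\ell)\ge k^{-o(1)},$$
by Stirling's formula and $\lambda=o(L)$. These $\ell$ contribute at most
$$\sum_{\ell\le J}\frac{(Q_0(\ell)-Q_1(\ell))^2}{Q_0(\ell)}\le k^{o(1)}\Delta^2\le k^{-1-\delta+o(1)}.$$
By Markov's inequality applied to $(1+s/2)^{\mathrm{Poi}(z)}$, the remaining $\ell$ contribute at most
$$\sum_{\ell>J}\int P_\ell\,d(\sigma_0+\sigma_1)\le(1+s/2)^{-J}\int e^{sz/2}\,d(\sigma_0+\sigma_1).$$
The last integral is $O(1+\sum_je^{-sv_j^2/2})=O(L)$, and the factor before it is $e^{-\Omega(L^3)}$. ∎

### C.2 From mixtures to datasets

**Proof of Theorem 6.** Let $\bar z$ be the mean of $\mu_0$, and let $K=\lfloor(1-1/L)M/\bar z\rfloor$. By (7), $K=O(kL)$ and $K\bar z=(1-o(1))M$.

Under hypothesis $\nu\in\{0,1\}$, draw weights $z_1,\dots,z_K$ independently from $\mu_\nu$. Under both hypotheses, add one entity of fixed weight
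$$z_0=(1-g/L)M-K\bar z\ \ge\ \frac{M}{10L}\ \ge\ \lambda.$$
Let $W=\sum_{e=0}^Kz_e$ and $p(e)=z_e/W$. Entities of weight zero are absent. Given the weights, let $N_e\sim\mathrm{Poi}(z_e)$ be independent.

The squared Hellinger distance is subadditive over products, and $d_{TV}\le H$. By Lemma 8, the laws of $(N_0,\dots,N_K)$ under the two hypotheses are therefore at total variation distance $o(1)$.

*Property 1.* Under hypothesis $0$, $\mathbb EW=M-\theta$, where $\theta=gM/L$. The variance of $\mu_0$ is at most $\int(z-\lambda)^2\,d(\sigma_0+\beta)$. The real poles contribute at most
$$\sum_jv_j^4e^{-sv_j^2}=a^4\sum_j\Big(\frac{\pi j}{2t}\Big)^4e^{-\pi^2j^2s/(4B^2)}\le a^4L^{O(1)}.$$
The atom at $0$ and the background contribute at most $L^{O(1)}$, and they occur only in cases where $a^2\ge1/(128L)$. Since $a^2=g\lambda$,
$$\mathrm{Var}\,W\le k\,g^2\lambda^2L^{O(1)}=o(\theta^2).$$
So $M-2\theta<W<M$ with probability $1-o(1)$. On this event, every nonzero probability exceeds $\lambda/M=1/k$.

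*Property 2.* We first transfer the concentration of $W$ to hypothesis $1$. Given $W$, the total count $N=\sum_eN_e$ is $\mathrm{Poi}(W)$. Moreover $\theta^2/M=kg^2\lambda/L^2\to\infty$. So $|N-M|\le3\theta$ with probability $1-o(1)$ under hypothesis $0$, and hence also under hypothesis $1$.

For any value of $W$ with $|W-M|>4\theta$, Chebyshev's inequality gives
$$\Pr\big[|N-M|\le3\theta\ \big|\ W\big]\le\frac{16W}{(W-M)^2}\le\frac M{\theta^2}+\frac4\theta=o(1).$$
Thus $|W-M|\le4\theta$ with probability $1-o(1)$ under hypothesis $1$. An entity of the smallest weight $z_*$ then has probability $(1-g+O(g/L))/k$.

The number of such entities is binomial. By (7) and Lemma 8, their expected total weight is
$$Kz_*\,\mu_1(\{z_*\})\ge(1-o(1))\frac{K\bar z}{\cosh^2t}=(1-o(1))\frac{M}{\cosh^2t}.$$
Since $t\le L/3$, their expected number is at least $(1-o(1))k^{1/3}$. So with probability $1-o(1)$ their number is $1+o(1)$ times its mean, and Property 2 follows.

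*Property 3.* List the $N$ sampled records in random order. Given the weights and $N$, they are independent draws from $p$. Since $m\le(1-c)M$, we have $N\ge m$ with probability $1-o(1)$ under both hypotheses. The first $m$ records are a randomized function of the counts, so their two laws are at distance $o(1)$.

Finally, replace each distinct positive weight by a sufficiently close rational number. Then $p$ is the distribution of a finite dataset. This keeps ties, keeps the strict inequality obtained for Property 1, and changes the law of $m$ records by arbitrarily little. ∎

### C.3 The lower bounds

Fix $\delta\in(0,1/20]$. Thm. 6 holds along every sequence of parameters, so the bounds below are uniform for large $k$.

**Proof of the lower bounds in Theorem 3.** Let $t=1.1996\ldots$ be the maximizer of $t/\cosh t$, for which $\cosh^2t<3.28$. Put $g=(1+\delta)\,\epsilon\cosh^2t$. Then $g\le9/10$ and
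$$b^2=\frac{\kappa^2}{(1+\delta)\epsilon}.$$
By Lemma 7(c), with probability $1-o(1)$ the dataset $X_1$ is at distance at least $(1-o(1))g/\cosh^2t>\epsilon$ from balance. A tester would therefore distinguish $X_0$ from $X_1$ with advantage $1/3-o(1)$, contradicting Property 3.

Hypothesis (i) gives the claimed order. If $\epsilon L^2\to\infty$, then $b=o(L)$, and hypothesis (ii) gives
$$m_{\rm test}(k,\epsilon)\ge\frac{1-\delta}{1+\delta}\cdot\frac{\kappa^2k}{\epsilon L}$$
for large $k$. As $\delta$ is arbitrary, the claim follows. ∎

**Proof of the lower bounds in Theorem 5.** Apply Thm. 6 with $k'$ in place of $k$, where
$$k'=\frac{k}{1+(1+2\delta)\gamma},\qquad1-g=\frac1{1+(1+\delta)\gamma},\qquad t=\min\Big\{(1-\delta)t_\alpha,\ \frac{\ln k'}3\Big\}.$$
By (5), $1/\cosh^2t\ge2^\delta\alpha$. So with probability $1-o(1)$,
$$\frac1k\le\eta(X_1)=\eta_\alpha(X_1)=\frac{1-g+o(g)}{k'}<\frac{1}{(1+\gamma)k'}\le\frac{\eta(X_0)}{1+\gamma}.$$
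Both datasets are then $1/k$-balanced, and their valid answers lie on opposite sides of $1/((1+\gamma)k')$. An estimator would distinguish them, contradicting Property 3.

We have $k'=\Theta(k)$, $g=\Theta(\gamma)$ and $t\ge t_\alpha/2$, so hypothesis (i) gives the claimed order.

If $t_\alpha^2/\gamma=o(L^2)$, then $t=(1-\delta)t_\alpha$ and $b=o(L)$. Also $k'/g\ge k/((1+\delta)^2\gamma)$. Hypothesis (ii) gives
$$m_{\rm est}(k,\gamma,\alpha)\ge\frac{(1-\delta)^3}{(1+\delta)^2}\cdot\frac{k\,t_\alpha^2}{\gamma L}$$
for large $k$. As $\delta$ is arbitrary, the claim follows. ∎

## D Classical results

**Lemma 9.** *If $N\sim\mathrm{Poi}(z)$ and $x>0$, then $\Pr[|\sqrt N-\sqrt z|\ge x]\le2e^{-x^2}$.*

**Proof.** The Chernoff exponent for either tail at level $y$ is $y\ln(y/z)-y+z$. By $\ln u\le u-1$ with $u=\sqrt{z/y}$, this is at least $(\sqrt y-\sqrt z)^2$. ∎

The next lemma is a form of Parseval's identity for the Charlier polynomials.

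**Lemma 10.** *Let $f$ be entire of exponential type, and let $G(\ell)$ be the $\ell$-th derivative of $e^zf(z)$ at $0$. Let $z\ge0$ and $N\sim\mathrm{Poi}(z)$, and let $\zeta$ have density $e^{-|\zeta|^2}/\pi$ on $\mathbb C$. Then*
$$\mathbb E\,G(N)=f(z),\qquad\mathbb E|G(N)|^2=\mathbb E|f(z+\sqrt z\,\zeta)|^2.$$

**Proof.** The first identity is the Taylor expansion of $e^zf(z)$.

For the second, the Borel transform [9, Ch. 5] gives $f(w)=\oint e^{uw}\phi(u)\,du$, where $\phi$ is continuous on a sufficiently large circle. Hence $G(\ell)=\oint(1+u)^\ell\phi(u)\,du$. With $w=z+\sqrt z\,\zeta$, for all complex $u,v$ we have
$$\mathbb E\big[(1+u)^N(1+\bar v)^N\big]=e^{z(u+\bar v+u\bar v)}=\mathbb E\big[e^{uw}\,\overline{e^{vw}}\big].$$
Integrate against $\phi(u)\,du$ and $\overline{\phi(v)\,dv}$. Fubini's theorem applies because $u$ and $v$ are bounded. ∎

## References

[1] A. Heidari, S. Kushagra and I. F. Ilyas. On sampling from data with duplicate records. arXiv:2008.10549, 2020.

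[2] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47(2):857–883, 2019.

[3] G. Valiant and P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.

[4] Y. Han, J. Jiao and T. Weissman. Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. *COLT*, 2018.

[5] C. L. Canonne, S. Sen and J. Q. Yang. Settling the complexity of testing grainedness of distributions, and application to uniformity testing in the Huge Object model. *ITCS*, 2025.

[6] R. Ferreira Pinto Jr. and N. Harms. Testing support size more efficiently than learning histograms. *STOC*, 2025. arXiv:2410.18915.

[7] Q. Wang. Optimal support size testing. arXiv:2610.18723, 2026.

[8] A. Carpentier, S. Delattre, E. Roquain and N. Verzelen. Estimating minimum effect with outlier selection. *Annals of Statistics* 49(1), 2021. arXiv:1809.08330.

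[9] R. P. Boas. *Entire Functions*. Academic Press, 1954.
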